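\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wff}{\widetilde{f}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Deep ReLU networks pay only once for the kernel\\ of a generalized bandlimited function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanelli, Yang and Du approximate normalized generalized bandlimited functions to accuracy $\epsilon$ in $L^2(\mu)$, in any dimension, with $\OO(\Lambda^2\epsilon^{-2})$ ReLU units, where $\Lambda$ is the effective degree of the analytic kernel.
In their model, which allows skip connections and unrestricted weights, we replace this product by the sum $\OO\big((\Lambda\log\frac1\epsilon)^{1/3}+\epsilon^{-2}\log^{\OO(1)}\frac1\epsilon\big)$.
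For small $\epsilon$, in the worst case over kernels and dimensions, we show that the sum is optimal up to powers of $\log\frac1\epsilon$ when $\Lambda\geq\epsilon^{-1}$, and up to a constant when $\Lambda\geq\epsilon^{-7}$.
The main tool is a network with $\OO(n^{1/3})$ units that reads any $n^{1/3}/\log^{\OO(1)}n$ entries of an $n$-bit table at once.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Many dimension-independent bounds for neural networks are obtained in two steps.
The target is replaced by an average of about $\epsilon^{-2}$ simple terms, and each term is then given its own subnetwork.
The resulting size is a product.
In this paper, we show that for generalized bandlimited functions the product can be replaced by a sum, and that both summands are needed once the kernel is complicated enough.

We first fix the model.
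A \textit{deep ReLU network} is a finite sequence of \textit{units}, each of which applies $\sigma(y)=\max(0,y)$ to an affine function of the inputs and of the earlier units.
Its outputs are affine functions of the inputs and the units.
The \textit{size} $W$ is the number of units, and the \textit{depth} $L$ is the number of hidden layers, that is, the length of the longest chain of units.
Weights are arbitrary real numbers and connections may skip layers, as in \cite{MYD,yarotsky2017}.

Montanelli, Yang and Du \cite{MYD} introduced \textit{generalized bandlimited functions},
\begin{equation}\label{eq:f}
f(\bs x)=\int_{[-M,M]^d}F(\bs w)K(\bs w\cdot\bs x)\,d\bs w,\qquad \bs x\in B=[0,1]^d.
\end{equation}
The kernel $K$ is bounded by $1$ on $[-dM,dM]$, and it is analytic and bounded by $C_K$ inside the Bernstein $s$-ellipse of that interval.
We normalize so that $\|F\|_{L^1}\leq1$ and measure errors in $L^2(\mu)$ for a probability measure $\mu$.
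Throughout, $1<s\leq2$, $C_K\geq2$, $0<\epsilon\leq1/2$, and
\begin{equation}\label{eq:parameters}
\Lambda=\frac{\log_2(C_K/\epsilon)}{\log_2s},\qquad H=\Lambda\log_2\frac1\epsilon,\qquad \lambda=\log_2\frac\Lambda\epsilon.
\end{equation}
Roughly, $\Lambda$ is the polynomial degree that resolves $K$ to accuracy $\epsilon$, and $H$ is the number of bits that describe it.
The main theorem of \cite{MYD} gives size $\OO(\Lambda^2\epsilon^{-2})$.
The factor $\epsilon^{-2}$ comes from the sampling argument of Maurey and Barron \cite{barron1993,pisier1981}, and the factor $\Lambda^2$ from one Chebyshev series per sample.
The dimension enters through $\Lambda$, which is of order $dM\log_2\frac1\epsilon$ for a fixed kernel that is analytic and bounded in a strip.

The cost of one subnetwork can be lowered in several ways.
One may change the type of unit \cite{benshaul2023}, or exploit periodicity when $K(t)=e^{\ii t}$ \cite{bresler2020}; recent bounds for general analytic functions are in \cite{lai2026,opschoor2022}.
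One may also store the kernel in a table.
Two densely connected layers hold $n$ numbers in $\OO(\sqrt n)$ units \cite{shen2020,yun2019}, and bit extraction packs many entries into each number \cite{bartlett1998,vardi2022,yang2026,yarotsky2018}.
Used together, these devices read one entry of an $n$-bit table with $\OO(n^{1/3})$ units.
Up to logarithms, this leads to size $H^{1/3}\epsilon^{-2}$, and the proof of Proposition~\ref{prop:kernel} shows that no better kernel subnetwork exists in general.

To go further, the terms must share their work.
In circuit complexity this is called \textit{mass production}.
Uhlig \cite{uhlig1974} showed that $2^{o(k/\log k)}$ copies of a Boolean function of $k$ variables cost asymptotically no more than one copy of the hardest such function; see \cite{kretschmer2023} for a quantum version.
Circuits with about $m+n$ gates, up to logarithms, read $m$ entries of an $n$-bit table \cite{holmgren2024,paul1976}.
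They lead to size $H+\epsilon^{-2}$, which is a sum but has lost the cube root.

We obtain the sum and the cube root together.
Let $W^*$ be the least size that achieves accuracy $\epsilon$ for all functions \eqref{eq:f} with given $s$ and $C_K$, in all dimensions and for all $\mu$.
We prove that, with absolute constants $c,C,\gamma>0$,
\begin{equation}\label{eq:main}
c\left(H^{1/3}+\frac{1}{\epsilon^2}\log_2^{-2}\frac1\epsilon\right)\leq W^*\leq C\left(H^{1/3}+\frac{1}{\epsilon^2}\log_2^{\gamma}\frac1\epsilon\right).
\end{equation}
The upper bound holds for all the parameters above.
The lower bound holds when $\epsilon$ is below an absolute constant and $\Lambda\geq1/\epsilon$.
For example, if $\Lambda=\epsilon^{-6}$, then up to logarithms \cite{MYD} gives $\epsilon^{-14}$, optimal separate subnetworks give $\epsilon^{-4}$, and the true size is $\epsilon^{-2}$.

Section~\ref{sec:mass} proves a mass production theorem for tables (Theorem~\ref{thm:mass}).
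Section~\ref{sec:upper} derives the upper bound, with a trade-off between depth and size (Theorem~\ref{thm:upper}).
Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:optimal}).
All implied constants are absolute, and $c$, $C$, $\gamma$ may change from one statement to the next.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mass production properties of deep ReLU networks}\label{sec:mass}

We use three standard operations, all of them exact.
Affine maps need no units.

First, $1-\sigma(\alpha+\beta-1)$ is the NAND of two bits $\alpha$ and $\beta$.
Networks therefore simulate Boolean circuits with constant overhead.
In particular, any polynomial-time computation on $\ell^{\OO(1)}$ bits takes $\ell^{\OO(1)}$ units.

Second, for a bit $\beta$ and a real number $y\in[0,R]$,
\begin{equation}\label{eq:gate}
\beta y=\sigma\big(y-R(1-\beta)\big).
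\end{equation}
Two such numbers can thus be swapped under the control of a bit with $\OO(1)$ units, however large $R$ is.

Third, write $[\,\cdot\,]$ for the indicator of a condition.
For an integer $z$ and $0<\eta\leq1$,
\begin{equation}\label{eq:step}
[y\geq z]=\frac{\sigma(y-z+\eta)-\sigma(y-z)}{\eta}\qquad\text{unless } z-\eta<y<z.
\end{equation}
Integers can thus be tested for order or equality with $\OO(1)$ units.
Given a fixed integer $p\geq1$ and an input $0\leq y<2^rp$, we can subtract $2^{r-1}p,\ldots,2p,p$ in turn whenever possible.
This \textit{long division} uses $2r$ units and returns the remainder and the binary digits of $\lfloor y/p\rfloor$.
It is correct whenever the fractional part of $y$ is at most $1-\eta$, and so for all integers.

Our first proposition moves real numbers around by sorting, in the usual way.
A \textit{list} has a fixed length, at most $g$, and each of its entries carries a bit that may mark it as blank.
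Conditions on a list refer to its nonblank entries.

\begin{proposition}[Routing]\label{prop:routing}
Let $\ell\geq2$ and $1\leq g\leq I\leq2^\ell$ be integers, and let all values lie in a fixed interval $[0,R]$.
\begin{enumerate}
\item[(a)] There is a network of size $g\ell^{\OO(1)}$ with the following property.
Given a list of pairs (key, value) with distinct $\OO(\ell)$-bit keys, and a list of requested keys, possibly repeated, it returns to each request the value with that key, or $0$ if there is none.
\item[(b)] There are networks of depth $g\ell^{\OO(1)}$ and size $\OO(I)+g\ell^{\OO(1)}$ for the two tasks below, in which the input includes a list of indices $i_t\in\{0,\ldots,I-1\}$ that are distinct modulo $g$.
\emph{Gather:} given values $y_0,\ldots,y_{I-1}$, return the list $(y_{i_t})$.
\emph{Scatter:} given a list of values $(v_t)$, return the vector with $y_{i_t}=v_t$ and zeros elsewhere.
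\end{enumerate}
\end{proposition}

\begin{proof}
(a) Give the requests and blanks the value $0$, give the blanks a reserved key, and tag all entries with their positions.
Sort the two lists together by key, with each pair before the requests for its key.
Batcher's sorting network \cite{batcher1968} does this with $\OO(g\ell^2)$ comparators, each of size $\ell^{\OO(1)}$ by \eqref{eq:gate}.
For $h=0,\ldots,\ell$, replace each value by the maximum of itself and the value $2^h$ places earlier, if the two keys agree.
Every request now holds the correct value.
A second sort, by tag, restores the order.

(b) Use (a) with keys $i_t\bmod g$ and requests $0,\ldots,g-1$.
Each residue $\rho$ receives the index $\iota_\rho$ that belongs to it and, for scattering, the corresponding value $v'_\rho$; both are $0$ if there is no such index.
To scatter, put $y_i=[\iota_\rho=i]\,v'_\rho$ with $\rho=i\bmod g$.
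To gather, form $\sum_{i\equiv\rho}[\iota_\rho=i]\,y_i$ for each $\rho$, and return these sums to the list by (a).
Apart from the uses of (a), this takes $\OO(I)$ units in $\OO(1)$ layers.
\end{proof}

We come to the central step.
A \textit{cell} is a triple $(i,j,r)$ of integers with $0\leq i,j<I$ and $0\leq r<J$.
Two cells \textit{clash} if they are congruent modulo $g$ in at least one of the three coordinates.

A dense layer stores a matrix $Z$, and multiplying by a coordinate vector selects one column.
If we select several columns at once, we get only their sum.
The remedy is to multiply by an integer vector that reduces to a \textit{different} coordinate vector modulo each of many primes.
Computing in many residues at once is familiar from homomorphic encryption \cite{smart2014}, and the Chinese remainder theorem is used in \cite{fan2026} to store a table in one weight of a super-expressive network.
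Here it lets all requests share one matrix product and one bit extraction.

\begin{proposition}[Reading cells that do not clash]\label{prop:crt}
For any integers $\ell\geq2$, $g\geq1$ and $I,J\in[g,2^\ell]$, and any array $A$ that assigns to each cell an integer in $[0,2^{12\ell})$, there is a network that has depth
\[
\OO(J\ell)+g\ell^{\OO(1)}
\]
and size
\[
\OO(I+J\ell)+g\ell^{\OO(1)},
\]
and that maps every list of cells $(i_t,j_t,r_t)$, no two of which clash, to the list of entries $A(i_t,j_t,r_t)$.
\end{proposition}

\begin{proof}
By Chebyshev's estimates, there are distinct primes $p_0,\ldots,p_{J-1}$ between $2^{12\ell}$ and $2^{12\ell+1}$.
Let $Q$ be their product.
The Chinese remainder theorem provides integers $e_r$ and $Z_{ij}$ in $[0,Q)$ such that, for all $r'$,
\[
e_r\equiv[r=r'],\qquad Z_{ij}\equiv A(i,j,r')\pmod{p_{r'}}.
\]
These integers are built into the network.

Gather the numbers $e_{r_t}$ and scatter them to the positions $j_t$ of a vector $\bs u\in\R^I$.
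Form $\bs v=Z\bs u$, which needs no units.
Gather the numbers $v_{i_t}$ and scatter them to the positions $r_t$ of a vector $\bs z\in\R^J$.
Finally, form
\[
Y=\sum_{r}e_rz_r=\sum_{t,t'}e_{r_t}Z_{i_tj_{t'}}e_{r_{t'}}.
\]
Proposition~\ref{prop:routing} applies at each step, because the cells do not clash and all these numbers are integers in $[0,g^2Q^3)$.
Since the $r_t$ are distinct, only one term of the double sum survives modulo $p_{r_t}$:
\begin{equation}\label{eq:congruence}
Y\equiv Z_{i_tj_t}\equiv A(i_t,j_t,r_t)\pmod{p_{r_t}}\qquad\text{for every }t.
\end{equation}

It remains to reduce $Y$ modulo all the primes, for which $J$ separate divisions of $Y$ would be too expensive.
The integer $Y$ has at most $\nu=2\ell+3J(12\ell+1)$ binary digits $\beta_h$, and we extract them once, with $2\nu=\OO(J\ell)$ units.
The affine functions
\[
Y_r=\sum_{h<\nu}(2^h\bmod p_r)\,\beta_h
\]
satisfy $Y_r\equiv Y\pmod{p_r}$ and $0\leq Y_r<\nu p_r$.
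Long division reduces each of them with $\OO(\log_2\nu)=\OO(\ell)$ units, hence $\OO(J\ell)$ in all.
By \eqref{eq:congruence}, and because the entries of $A$ are smaller than the primes, the remainder in position $r_t$ equals $A(i_t,j_t,r_t)$.
One more gather returns it.
Adding the costs of the divisions and of the five routing steps gives the stated bounds.
\end{proof}

Arbitrary requests may clash.
We avoid this by spreading each record over $\ell$ cells, any half of which determine it.
Random placement, with requests served in rounds, goes back to Upfal and Wigderson \cite{upfal1987}.
The use of Rabin's information dispersal \cite{rabin1989} to keep the storage overhead constant is found in \cite{aumann1991}; see also the batch codes of \cite{ishai2004}.
We need a version that avoids clashes in all three coordinates.

Suppose that each record owns some cells.
Given a set $S$ of records, call a cell owned by a record of $S$ \textit{$S$-free} if it clashes with no other cell owned by a record of $S$.

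\begin{proposition}[Placement]\label{prop:placement}
Let $m,N\geq1$ be integers, let $\ell$ be even with $2^\ell\geq4N$, and put $g=2^{35}m\ell$.
Let $I$ and $J$ be positive multiples of $g$ with $I^2J\geq2N\ell$.
Then $N$ records can be given $\ell$ cells each, all distinct, so that in every set $S$ of at most $m$ records, at least half of the records own at least $\ell/2$ cells that are $S$-free.
\end{proposition}

\begin{proof}
Choose the $N\ell$ cells at random, without replacement, from all $V=I^2J$ cells.
Fix a set $S$ of $k$ records, $1\leq k\leq m$, and reveal its $k\ell$ cells one at a time.
Call a cell \textit{late} if it clashes with one revealed earlier.
A given cell clashes with at most $3V/g$ cells, and each new cell is uniform among at least $V/2$.
So, conditionally on the past, a cell is late with probability at most $6m\ell/g<2^{-32}$.

A cell that is neither late nor $S$-free is the first member of its residue class in some coordinate, and that class has a second member, which is late.
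Each late cell plays this role at most three times.
Hence the number of cells that are not $S$-free is at most four times the number of late cells.

If the conclusion fails for $S$, more than $k\ell/4$ cells are not $S$-free, so more than $k\ell/16$ are late.
This has probability at most $2^{k\ell}(2^{-32})^{k\ell/16}=2^{-k\ell}$.
The total probability of failure is at most $\sum_{k\geq1}(N2^{-\ell})^k\leq1/3$.
\end{proof}

The network must know where each record has been placed, and this information is itself a large table.
We make it half as large as the original and store it in the same way.
This recursion is borrowed from the position maps of oblivious memories \cite{shi2011}.

\begin{theorem}[Mass production]\label{thm:mass}
For any integers $m,n\geq1$, any scalar $1\leq L_0\leq n^{1/3}$ and any table $T:\{0,\ldots,n-1\}\to\{0,1\}$, there is a network $\widetilde T$ that has depth
\[
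L=\OO\big(L_0+m\log_2^\gamma(2mn)\big)
\]
and size
\[
W=\OO\big(\sqrt{n/L_0}+m\log_2^\gamma(2mn)\big),
\]
such that
\[
\widetilde T(a_1,\ldots,a_m)=\big(T(a_1),\ldots,T(a_m)\big)\qquad\text{for all }a_1,\ldots,a_m\in\{0,\ldots,n-1\}.
\]
In particular, size $\OO\big(n^{1/3}+m\log_2^\gamma(2mn)\big)$ suffices.
\end{theorem}

\begin{proof}
Put $\ell=2\lceil\log_2(2mn)\rceil+50$ and $g=2^{35}m\ell$, so that $4n+g\leq2^\ell$.
A \textit{record} is a string of $6\ell^2$ bits.
Cut $T$ into records, and pad their number to the next power of two, $N_0$.
It suffices to retrieve the record that contains each $a_t$, since finding its index and selecting one of its bits take $\ell^{\OO(1)}$ units.
If $N_0=1$, the record is a constant and we are done.
Otherwise $6\ell^2N_0<2n$, and so $2N_0\ell\leq n/\ell$.

\textit{Storage.}
We define levels $h=0,\ldots,\log_2N_0$, where level $h$ has $N_h=2^{-h}N_0$ records and level $0$ is the table.
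For $h<\log_2N_0$, let $I_h$ and $J_h$ be the least multiples of $g$ such that
\[
I_h\geq2^{-h/3}\sqrt{n/L_0},\qquad J_h\geq2^{-h/3}L_0/\ell.
\]
Then $g\leq I_h,J_h\leq2^\ell$ and $I_h^2J_h\geq2^{-h}n/\ell\geq2N_h\ell$.
Place the records of level $h$ by Proposition~\ref{prop:placement}.
Regard each record as the $\ell/2$ coefficients of a polynomial over the field with $2^{12\ell}$ elements, and write the values of this polynomial at $\ell$ fixed distinct points into the cells of the record.
With zeros in the unused cells, this defines an array $A_h$.

The ordered list of the cells of one record occupies $3\ell^2$ bits, which is half a record.
Record $a$ of level $h+1$ consists of the lists for records $2a$ and $2a+1$ of level $h$.
The last level has one record, which is a constant of the network.

\textit{Retrieval.}
A request for record $a$ of level $0$ induces a request for record $\lfloor a/2^h\rfloor$ of level $h$.
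We answer these from the last level to the first.
Suppose that the $m$ requests at level $h+1$ have been answered, so that each request at level $h$ knows its cells.
Sort the requests and blank out repetitions, which leaves a set $S_0$ of at most $m$ records.

In round $k=0,\ldots,\ell-1$, find the $S_k$-free cells.
This is done by sorting the cells of $S_k$ by residue and comparing neighbors, once for each coordinate.
Each record with at least $\ell/2$ free cells selects the first $\ell/2$ of them, and the remaining records form $S_{k+1}$.
Proposition~\ref{prop:placement} gives $|S_{k+1}|\leq|S_k|/2$, so every record makes a selection in some round.
No two selected cells clash: if they are selected in rounds $k\leq k'$, then both are owned by records of $S_k$, and the first is $S_k$-free.

The selected cells fit in a list of length $m\ell\leq g$, so \textit{one} copy of the network of Proposition~\ref{prop:crt} reads them all from $A_h$.
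Lagrange interpolation recovers each record from its $\ell/2$ values with $\ell^{\OO(1)}$ units.
Proposition~\ref{prop:routing}(a) then delivers the records to all $m$ requests.

\textit{Cost.}
Level $h$ has size $\OO(I_h+J_h\ell)+m\ell^{\OO(1)}$ and depth $\OO(J_h\ell)+m\ell^{\OO(1)}$.
There are at most $\ell$ levels, and rounding up to multiples of $g$ adds only $m\ell^{\OO(1)}$.
Summing the geometric series gives size $\OO(\sqrt{n/L_0}+L_0)+m\ell^{\OO(1)}$ and depth $\OO(L_0)+m\ell^{\OO(1)}$.
Since $L_0\leq\sqrt{n/L_0}$, the theorem follows.
\end{proof}

Neither $n^{1/3}$ nor $m$ can be lowered.
Networks with $P$ parameters and $W$ units have VC dimension $\OO(PW)$ \cite{bartlett2019}, and $P=\OO(W^2)$ for one input, so some tables need $cn^{1/3}$ units even for $m=1$.
Also, if $T$ is not affine, the functions $T(a_1),\ldots,T(a_m)$ are linearly independent modulo affine functions, which forces $W\geq m$.
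In Uhlig's terms, $2^{k/3}/k^{\gamma}$ copies of any Boolean function of $k$ variables take $\OO(2^{k/3})$ units, the same order as one copy of the hardest such function.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of generalized bandlimited functions by mass production}\label{sec:upper}

Let $E_s$ be the open region bounded by the ellipse with foci $\pm1$ and semi-axes $(s\pm s^{-1})/2$.

\begin{definition}[Normalized generalized bandlimited functions]\label{def:class}
A function $k$ is \emph{admissible} if it is analytic in $E_s$, with $|k|\leq C_K$ in $E_s$ and $|k|\leq1$ on $[-1,1]$.
The class $\BB_d(s,C_K)$ consists of the real-valued functions \eqref{eq:f} for which $M\geq1$, $k(t)=K(dMt)$ is admissible, and $F\in L^2([-M,M]^d)$ has $\|F\|_{L^1}\leq1$.
We write $W^*=W^*(s,C_K,\epsilon)$ for the least $W$ such that, for all $d\geq2$, all $f\in\BB_d(s,C_K)$ and all Borel probability measures $\mu$ on $B$, some network of size at most $W$ is within $\epsilon$ of $f$ in $L^2(\mu)$.
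\end{definition}

A Chebyshev series needs all its coefficients at every point.
We use a piecewise description instead, of which each evaluation reads only a few bits.

\begin{proposition}[Local description of a kernel]\label{prop:local}
For any admissible $k$, there are an integer $\nu=\OO(\lambda)$, a table of $\OO(H)$ bits, and two Boolean circuits of size $\lambda^{\OO(1)}$ with the following property.
For every $t\in[-1,1]$, the first circuit maps the integer $\lfloor2^\nu(t+1)\rfloor$ to $\OO(\lambda^2)$ addresses.
The second maps this integer and the table entries at these addresses to a complex number, in fixed-point binary form, within $\epsilon/4$ of $k(t)$.
\end{proposition}

\begin{proof}
The function $\varphi(\theta)=k(\cos\theta)$ is analytic and bounded by $C_K$ for $|\mathrm{Im}\,\theta|<\ln s$, and bounded by $1$ on $\R$.
By the three lines theorem, $|\varphi(\theta)|\leq C_K^{|\mathrm{Im}\,\theta|/\ln s}$.
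Let $\rho$ be the largest integer power of two with
\[
\rho\leq\frac{\ln(1/\epsilon)}{\Lambda}=\frac{\ln(1/\epsilon)}{\ln(C_K/\epsilon)}\,\ln s.
\]
Then $\rho<\ln s<1$, and $|\varphi|\leq1/\epsilon$ for $|\mathrm{Im}\,\theta|\leq\rho$.
Cauchy's estimates give $|\varphi'|\leq1/(\epsilon\rho)$ on $\R$, and
\[
\varphi(j\rho+\rho z)=\sum_{r\geq0}c_{jr}z^r,\qquad|c_{jr}|\leq1/\epsilon,\qquad j=0,\ldots,4/\rho.
\]
Keep the terms with $r<\lceil\log_2(32/\epsilon^2)\rceil$, and round their coefficients to within $\epsilon/32$.
For $|z|\leq1/2$, truncation and rounding each change the sum by at most $\epsilon/16$.
The rounded coefficients form the table, which has $\OO(\rho^{-1}\log_2^2\frac1\epsilon)=\OO(H)$ bits.

Let $t'=2^{-\nu}\lfloor2^\nu(t+1)\rfloor-1$.
In time polynomial in $\nu$, we can compute an $\OO(\nu)$-bit dyadic number $\theta'\in[0,4]$ within $2^{-\nu}$ of $\arccos t'$.
For a suitable $\nu=\OO(\lambda)$,
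\[
|\theta'-\arccos t|\leq2^{-\nu}+\pi2^{-\nu/2}\leq\epsilon^2\rho/8,
\]
and therefore $|\varphi(\theta')-k(t)|\leq\epsilon/8$.
Write $\theta'=j\rho+\rho z$ with $|z|\leq1/2$.
The first circuit outputs the addresses of the $j$th polynomial, and the second evaluates that polynomial exactly at $z$.
\end{proof}

We can now prove the upper bound.

\begin{theorem}[Deep networks for $\BB_d$]\label{thm:upper}
Let $1<s\leq2$, $C_K\geq2$ and $0<\epsilon\leq1/2$, and define $H$ and $\lambda$ by \eqref{eq:parameters}.
For any $d\geq2$, any $f\in\BB_d(s,C_K)$, any Borel probability measure $\mu$ on $B$ and any scalar $1\leq L_0\leq H^{1/3}$, there is a network $\wff$ that has depth
\[
L=\OO\left(L_0+\frac{\lambda^\gamma}{\epsilon^2}\right)
\]
and size
\[
W=\OO\left(\sqrt{\frac{H}{L_0}}+\frac{\lambda^\gamma}{\epsilon^2}\right),
\]
such that $\|\wff-f\|_{L^2(\mu)}\leq\epsilon$.
Consequently,
\[
W^*=\OO\left(H^{1/3}+\frac1{\epsilon^2}\log_2^\gamma\frac1\epsilon\right).
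\]
\end{theorem}

\begin{proof}
We begin with Maurey's argument, as in \cite{MYD}.
Let $C_F=\|F\|_{L^1}$, which we may assume to be positive.
Draw $\bs w$ with density $|F|/C_F$, and put $\zeta=C_FF(\bs w)/|F(\bs w)|$.
The random variable $\mathrm{Re}\big(\zeta K(\bs w\cdot\bs x)\big)$ has mean $f(\bs x)$ and modulus at most $1$.
An average of $m_0=\lceil16/\epsilon^2\rceil$ independent copies thus has expected squared $L^2(\mu)$ error at most $1/m_0$.
Hence there are $|\zeta_j|\leq1$ and $\bs w_j\in[-M,M]^d$ such that
\[
f_0(\bs x)=\frac1{m_0}\sum_{j=1}^{m_0}\mathrm{Re}\big(\zeta_jk(t_j)\big),\qquad t_j=\frac{\bs w_j\cdot\bs x}{dM}\in[-1,1],
\]
satisfies $\|f_0-f\|_{L^2(\mu)}\leq\epsilon/4$ and $|f_0|\leq1$.

Take $\nu$ from Proposition~\ref{prop:local}.
Long division with $p=1$ computes the digits of all the integers $\lfloor2^\nu(t_j+1)\rfloor$ with $\OO(m_0\lambda)$ units.
It is correct outside the set $X_\eta$ of those $\bs x$ for which some $2^\nu(t_j+1)$ has fractional part greater than $1-\eta$.
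These sets decrease to the empty set as $\eta\to0$, so we can fix $\eta$ with $\mu(X_\eta)\leq\epsilon^2/16$.
This choice affects neither size nor depth.

Apply the first circuit of Proposition~\ref{prop:local} to each $j$.
This produces $m=\OO(\lambda^2/\epsilon^2)$ addresses in \textit{the same} table, whose length $n$ we may take to satisfy $H\leq n=\OO(H)$.
Read them all with one network from Theorem~\ref{thm:mass}, and apply the second circuit to obtain approximations $\kappa_j$ of $k(t_j)$.
The average of the numbers $\mathrm{Re}(\zeta_j\kappa_j)$ is affine in the bits of the $\kappa_j$.
Let $\wff$ be this average, clipped to $[-1,1]$ with two more units.

We have $|\wff-f_0|\leq\epsilon/4$ outside $X_\eta$ and $|\wff-f_0|\leq2$ everywhere, so
\[
\|\wff-f\|_{L^2(\mu)}\leq\frac\epsilon4+\frac\epsilon4+2\sqrt{\mu(X_\eta)}\leq\epsilon.
\]
The units outside the table network number $m_0\lambda^{\OO(1)}$, and $\log_2(2mn)=\OO(\lambda)$.
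The bounds on depth and size follow from Theorem~\ref{thm:mass}.

For the last claim, take $L_0=H^{1/3}$.
If $\Lambda\leq\epsilon^{-7}$, then $\lambda\leq8\log_2\frac1\epsilon$.
If $\Lambda\geq\epsilon^{-7}$, then
\begin{equation}\label{eq:absorb}
\epsilon^{-2}\lambda^\gamma=\OO\big(\Lambda^{2/7}\log_2^\gamma\Lambda\big)=\OO(H^{1/3}).
\end{equation}
The claim holds in both cases.
\end{proof}

We close with two comments on the parameters.
For general $C_F=\|F\|_{L^1}$ and a finite measure $\mu$, one applies the theorem with $\epsilon/(C_F\sqrt{\mu(B)})$ in place of $\epsilon$.

To see the dependence on the dimension, fix a kernel that is bounded by $1$ on $\R$, and analytic and bounded in the strip $|\mathrm{Im}\,t|<1$.
The ellipse fits in the strip when $dM(s-s^{-1})/2=1$, so $\Lambda$ is of order $dM\log_2\frac1\epsilon$.
With constants that depend on the bound in the strip, the size in \cite{MYD} and the size in Theorem~\ref{thm:upper} are, respectively,
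\[
\OO\left(\frac{(dM)^2}{\epsilon^2}\log_2^2\frac1\epsilon\right)\qquad\text{and}\qquad\OO\left((dM)^{1/3}\log_2^{2/3}\frac1\epsilon+\frac1{\epsilon^2}\log_2^\gamma\frac1\epsilon\right).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds for generalized bandlimited functions}\label{sec:lower}

In this section, $\mu$ is Lebesgue measure and $M=1$.
We show first that the term $H^{1/3}$ is needed already in two dimensions.
We count sign patterns, following \cite{bartlett2019,bartlett1998,goldberg1995}.
The tool is Warren's bound \cite[Thm.~8.3]{anthony1999}, in the following weak form.
If $\pi_1,\ldots,\pi_r$ are real polynomials of degree at most $\Delta\geq1$ in $P$ variables, then the vector $([\pi_1>0],\ldots,[\pi_r>0])$ takes at most $(4er\Delta)^P$ values.

\begin{proposition}[The cost of the kernel]\label{prop:kernel}
There are absolute constants $c,\epsilon_0>0$ with the following property.
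Let $\epsilon\leq\epsilon_0$, $\Lambda\geq\log_2^2\frac1\epsilon$, and let $W,L\geq1$ be integers.
If every $f\in\BB_2(s,C_K)$ is within $\epsilon$ in $L^2(B)$ of a network of size at most $W$ and depth at most $L$, then
\[
W\geq cH^{1/3}\qquad\text{and}\qquad W^2L\geq cH/\lambda.
\]
\end{proposition}

\begin{proof}
\textit{A family of kernels.}
Put $n=\lfloor\Lambda/2\rfloor$, $q=\lfloor\epsilon^{-1/4}\rfloor$ and $\delta=\epsilon^{3/4}$.
Both $n$ and $q$ are large when $\epsilon_0$ is small.
Let $\theta_j=2\pi j/n$ and $t_j=\cos\theta_j$, and let $\mathcal J$ be the set of integers $0<j<n/2$ with $0\leq t_j\leq1/4$.
Its cardinality $N$ is at least $n/30$, and the points $t_j$, $j\in\mathcal J$, are more than $1/n$ apart.

The normalized Fej\'er kernel $\Phi(\theta)=\big(\sin(n\theta/2)/(n\sin(\theta/2))\big)^2$ is a nonnegative trigonometric polynomial of degree $n-1$.
It equals $1$ at $\theta_0$ and vanishes at $\theta_1,\ldots,\theta_{n-1}$, and its translates by these $n$ nodes sum to $1$.
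For each word $a\in\{0,\ldots,q-1\}^{\mathcal J}$, the formula
\[
k_a(\cos\theta)=\delta\sum_{j\in\mathcal J}a_j\big(\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\big)
\]
therefore defines a polynomial of degree less than $n$, with $k_a(t_j)=\delta a_j$ and $|k_a|\leq\sqrt\epsilon$ on $[-1,1]$.
Bernstein's inequalities give
\[
|k_a|\leq\sqrt\epsilon\,s^n\leq\sqrt{C_K}\quad\text{in }E_s,\qquad|k_a'|\leq2n\sqrt\epsilon\quad\text{on }[0,1/2].
\]
In particular, $k_a$ is admissible.
Take $K(t)=k_a(t/2)$, and let $F$ be the uniform probability density on $[1-\eta,1]\times[0,\eta]$.
As $\eta\to0$, the function \eqref{eq:f} tends uniformly to $k_a(x_1/2)$.\footnote{In \cite{MYD}, $F$ is the density of least $L^2$ norm that represents $f$. Our lower bounds also hold with that convention. If all Taylor coefficients of $K$ at $0$ are nonzero, then $f$ determines all moments of $F$, so $F$ is unique. This is the case in Proposition~\ref{prop:dimension}, and here it is arranged by adding to $K$ a suitable, arbitrarily small multiple of $e^t$.}
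So there is a network $\wff_a$, of size at most $W$ and depth at most $L$, within $2\epsilon$ of $k_a(x_1/2)$ in $L^2(B)$.

\textit{The networks produce many words.}
Put $\rho=\epsilon^{1/4}/(4n)$.
The intervals $[2t_j,2t_j+\rho]$, $j\in\mathcal J$, are disjoint and lie in $[0,1]$, and on the $j$th of them $|k_a(x_1/2)-\delta a_j|\leq\delta/4$.
Draw $(\xi,x_2)$ uniformly from $[0,\rho]\times[0,1]$, and put $\bs x_j=(2t_j+\xi,x_2)$.
The \textit{word of a network} $\wff$ is obtained by rounding each $\wff(\bs x_j)/\delta$ to the nearest element of $\{0,\ldots,q-1\}$, with ties rounded down.
The word of $\wff_a$ agrees with $a$ in position $j$ unless the error at $\bs x_j$ is at least $\delta/4$.
By Markov's inequality, the expected number of disagreements is at most
\[
\frac1\rho\cdot\frac{(2\epsilon)^2}{(\delta/4)^2}=256\,n\epsilon^{1/4}\leq\frac N4.
\]
Averaging over $a$, we can fix $(\xi,x_2)$ so that at least half of the words $a$ have at most $N/2$ disagreements.
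Any word is within Hamming distance $N/2$ of at most $2^Nq^{N/2}$ words.
Thus the number $\mathcal N$ of words of networks of size at most $W$ and depth at most $L$ satisfies
\begin{equation}\label{eq:words}
\log_2\mathcal N\geq N\log_2(\sqrt q/2)-1\geq cH.
\end{equation}

\textit{Small networks produce few words.}
All these networks fit in one architecture, in which every unit sees both inputs and all earlier units.
It has $P\leq(W+3)^2$ parameters.
Fix a point $\bs x_j$ and one of the $2^W$ ways to declare the units active or inactive.
The arguments of the units and the output are then polynomials of degree at most $W+1$ in the parameters.
Comparing the outputs with the $q-1$ rounding thresholds, we see that the word is determined by the signs of at most $N2^W(W+q)$ such polynomials.
Since $\log_2(Nq)\leq\lambda$, Warren's bound gives
\[
\log_2\mathcal N=\OO\big(W^2(W+\lambda)\big).
\]
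The hypothesis on $\Lambda$ means that $H\geq\log_2^3\frac1\epsilon$, so $\lambda=\OO(H^{1/3})$.
With \eqref{eq:words}, this yields $W\geq cH^{1/3}$.

For the second bound we may assume that $W\leq H$.
Fix the sizes of the layers, in one of at most $2^W$ ways.
Once the activity of the earlier layers is known at all $N$ points, that of the next layer, or the final word, is determined by the signs of at most $N(W+q)$ polynomials of degree at most $W+1$.
Applying Warren's bound at most $L+1$ times gives $\log_2\mathcal N=\OO(W^2L\lambda)$, and \eqref{eq:words} finishes the proof.
\end{proof}

The term $\epsilon^{-2}$ has a different cause: the units of a network see at most $W$ linear forms of the input.
We detect this through the rank of an averaged Hessian, as in the method of principal Hessian directions \cite{li1992}.

\begin{proposition}[The cost of the dimension]\label{prop:dimension}
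For $d\geq2$, let
\[
f_d(\bs x)=\prod_{i=1}^d\psi\left(x_i-\tfrac12\right),\qquad\psi(y)=\int_0^1\cos\frac{vy}{\sqrt d}\,dv.
\]
If $s^{2\sqrt d}\leq C_K$, then $f_d\in\BB_d(s,C_K)$.
Every network $\wff$ of size $W\leq d/4$, of any depth, satisfies
\[
\|\wff-f_d\|_{L^2(B)}\geq c/\sqrt d.
\]
\end{proposition}

\begin{proof}
The function $f_d$ has the form \eqref{eq:f} with $K(t)=e^{\ii t/\sqrt d}$ and $F(\bs w)=2^{-d}e^{-\ii(w_1+\cdots+w_d)/(2\sqrt d)}$.
Since $(s-s^{-1})/2\leq2\ln s$ for $1<s\leq2$, the function $k(t)=e^{\ii\sqrt d\,t}$ is bounded by $s^{2\sqrt d}$ in $E_s$.
This proves the first claim.

We work in the coordinates $y_i=x_i-1/2$.
Fix a smooth even function $\chi$, supported in $(-1/2,1/2)$, such that $p_1=\chi^4$ is a probability density bounded by $2$.
Then $p_0=2-p_1$ is also an even probability density on $[-1/2,1/2]$.
The uniform density on the cube is the average, over all $S\subset\{1,\ldots,d\}$, of
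\[
p_S(\bs y)=\prod_{i\in S}p_1(y_i)\prod_{i\notin S}p_0(y_i).
\]
For a continuous function $h$, define the matrix
\[
A_S(h)=\left(\int h\,\partial_i\partial_jp_S\,d\bs y\right)_{i,j\in S}.
\]
The functions $p_1'/p_1$ and $p_1''/p_1$ have mean zero under $p_1$, and they have finite variance because $p_1=\chi^4$.
By independence, the functions $\partial_i\partial_jp_S/p_S$, $i\leq j$, are orthogonal in $L^2(p_S)$, with norms bounded by an absolute constant.
Bessel's inequality bounds the Frobenius norm:
\begin{equation}\label{eq:bessel}
\|A_S(h)\|_{\mathrm F}^2\leq C\int h^2p_S\,d\bs y.
\end{equation}

Integration by parts shows that $A_S(f_d)$ has entries $\int(\partial_i\partial_jf_d)\,p_S\,d\bs y$.
It is diagonal because $\psi'$ is odd.
On $[-1/2,1/2]$, we have $\psi\geq1-1/(24d)$ and $-\psi''\geq7/(24d)$.
So each diagonal entry has modulus at least $\frac{7}{24d}\cdot\frac{23}{24}>\frac1{4d}$.

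Now let $\bs v$ be supported on $S$ and orthogonal to the input weight vectors of all $W$ units.
By induction, every unit is constant in the direction $\bs v$, so $\partial_{\bs v}\wff$ is a constant.
One integration by parts gives $A_S(\wff)\bs v=0$.
Such vectors form a space of dimension at least $|S|-W$, and summing over an orthonormal basis of it yields
\[
\|A_S(f_d-\wff)\|_{\mathrm F}^2\geq\frac{|S|-W}{16d^2}.
\]
Insert this in \eqref{eq:bessel} and average over $S$.
We obtain $C\|f_d-\wff\|_{L^2(B)}^2\geq(d/2-W)/(16d^2)\geq1/(64d)$.
\end{proof}

Together with Theorem~\ref{thm:upper}, the two propositions give our main result.

\begin{theorem}[Optimal size]\label{thm:optimal}
There are absolute constants $c,C,\gamma,\epsilon_0>0$ such that, for $1<s\leq2$, $C_K\geq2$ and $0<\epsilon\leq\epsilon_0$ with $\Lambda\geq1/\epsilon$,
\[
c\left(H^{1/3}+\frac{1}{\epsilon^2}\log_2^{-2}\frac1\epsilon\right)\leq W^*(s,C_K,\epsilon)\leq C\left(H^{1/3}+\frac{1}{\epsilon^2}\log_2^{\gamma}\frac1\epsilon\right).
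\]
If moreover $\Lambda\geq\epsilon^{-7}$, then $W^*$ lies between two absolute positive multiples of
\[
H^{1/3}=\left(\frac{\log_2(C_K/\epsilon)\,\log_2(1/\epsilon)}{\log_2s}\right)^{1/3}.
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For small $\epsilon$ we have $\Lambda\geq1/\epsilon\geq\log_2^2\frac1\epsilon$, so Proposition~\ref{prop:kernel} with $L=W$ gives $W^*\geq cH^{1/3}$.

Next, let $d=\lfloor(4\epsilon\log_2\frac1\epsilon)^{-2}\rfloor$.
Since $C_K\geq2$,
\[
\frac{\log_2C_K}{\log_2s}\geq\frac{\Lambda}{1+\log_2(1/\epsilon)}\geq\frac1{2\epsilon\log_2(1/\epsilon)}\geq2\sqrt d,
\]
so $f_d\in\BB_d(s,C_K)$.
For small $\epsilon$, the bound $c/\sqrt d$ of Proposition~\ref{prop:dimension} exceeds $\epsilon$, and hence $W^*>d/4$.
Averaging the two lower bounds proves the first claim.
The second follows from \eqref{eq:absorb}.
\end{proof}

The trade-off with depth is also nearly sharp.
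Let $\epsilon\leq\epsilon_0$, $\Lambda\geq1/\epsilon$ and $\epsilon^{-2}\lambda^\gamma\leq L_0\leq H^{1/3}$.
Theorem~\ref{thm:upper} then gives depth $\OO(L_0)$ and size $\OO(\sqrt{H/L_0})$.
By Proposition~\ref{prop:kernel}, the worst-case size at that depth cannot be smaller by more than a factor $\OO(\sqrt\lambda)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

For small $\epsilon$ and $\Lambda\geq1/\epsilon$, the size $\Lambda^2\epsilon^{-2}$ of \cite{MYD} can be improved to $\Lambda^{1/3}+\epsilon^{-2}$ and no further, up to powers of $\log\frac1\epsilon$.
Maurey's exponent survives, while the kernel is paid for once, at the least price that counting allows for a single evaluation.

The result has limits.
The lower bound is a worst case over kernels and dimensions, and a particular kernel such as $e^{\ii t}$ may be much cheaper than $H^{1/3}$.
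We do not claim optimality for $\Lambda<1/\epsilon$, which includes the limit $\epsilon\to0$ with $s$ and $C_K$ fixed.
Our upper bound improves on \cite{MYD} only once $\Lambda$ exceeds a power of $\log\frac1\epsilon$, and our networks may be deeper than theirs.
Finally, size counts units and not connections, and the construction has large constants and needs exact arithmetic on very long integers.
It shows what the model can express and is not a numerical method.

Two questions seem natural.
The first concerns the uniform norm.
Theorem~\ref{thm:mass} is exact on all integer inputs, but one real input that is passing between two addresses can spoil every output.
This is harmless in $L^2(\mu)$, and we do not know whether it can be avoided at the same cost.
The second concerns depth.
Each request in Proposition~\ref{prop:crt} needs its own prime, so the depth is at least the number of requests.
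It would be interesting to know whether size $\sqrt{H/L}+\epsilon^{-2}$ remains attainable, up to logarithms, at depths $L\leq H^{1/3}$ far below $\epsilon^{-2}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\small

\bibitem{anthony1999} M.~Anthony and P.~L.~Bartlett, \textit{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{aumann1991} Y.~Aumann and A.~Schuster, Improved memory utilization in deterministic PRAM simulation, \textit{J. Parallel Distrib. Comput.} 12 (1991).

\bibitem{barron1993} A.~R.~Barron, Universal approximation bounds for superpositions of a sigmoidal function, \textit{IEEE Trans. Inform. Theory} 39 (1993).

\bibitem{bartlett2019} P.~L.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \textit{J. Mach. Learn. Res.} 20 (2019).

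\bibitem{bartlett1998} P.~L.~Bartlett, V.~Maiorov and R.~Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, \textit{Neural Comput.} 10 (1998).

\bibitem{batcher1968} K.~E.~Batcher, Sorting networks and their applications, \textit{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{benshaul2023} I.~Ben-Shaul, T.~Galanti and S.~Dekel, Exploring the approximation capabilities of multiplicative neural networks for smooth functions, \textit{Trans. Mach. Learn. Res.} (2023).

\bibitem{bresler2020} G.~Bresler and D.~Nagaraj, Sharp representation theorems for ReLU networks with precise dependence on depth, \textit{NeurIPS}, 2020.

\bibitem{fan2026} F.-L.~Fan, Z.-Y.~Li, C.-Y.~Wang and J.-J.~Wang, On explicit super-expressive approximation for neural networks, arXiv:2607.06781, 2026.

\bibitem{goldberg1995} P.~W.~Goldberg and M.~R.~Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \textit{Mach. Learn.} 18 (1995).

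\bibitem{holmgren2024} J.~Holmgren and R.~Rothblum, Linear-size Boolean circuits for multiselection, \textit{Computational Complexity Conference}, 2024.

\bibitem{ishai2004} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai, Batch codes and their applications, \textit{STOC}, 2004.

\bibitem{kretschmer2023} W.~Kretschmer, Quantum mass production theorems, arXiv:2212.14399, 2022.

\bibitem{lai2026} Y.~Lai, D.~Sun and Y.~Wang, Approximation of analytic functions by ReLU neural networks with adjustable depth and width, arXiv:2607.10589, 2026.

\bibitem{li1992} K.-C.~Li, On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma, \textit{J. Amer. Statist. Assoc.} 87 (1992).

\bibitem{MYD} H.~Montanelli, H.~Yang and Q.~Du, Deep ReLU networks overcome the curse of dimensionality for generalized bandlimited functions, \textit{J. Comput. Math.} 39 (2021); arXiv:1903.00735.

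\bibitem{opschoor2022} J.~A.~A.~Opschoor, Ch.~Schwab and J.~Zech, Exponential ReLU DNN expression of holomorphic maps in high dimension, \textit{Constr. Approx.} 55 (2022).

\bibitem{paul1976} W.~J.~Paul, Realizing Boolean functions on disjoint sets of variables, \textit{Theoret. Comput. Sci.} 2 (1976).

\bibitem{pisier1981} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \textit{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{rabin1989} M.~O.~Rabin, Efficient dispersal of information for security, load balancing, and fault tolerance, \textit{J. ACM} 36 (1989).

\bibitem{shen2020} Z.~Shen, H.~Yang and S.~Zhang, Deep network approximation characterized by number of neurons, \textit{Commun. Comput. Phys.} 28 (2020).

\bibitem{shi2011} E.~Shi, T.-H.~H.~Chan, E.~Stefanov and M.~Li, Oblivious RAM with $O((\log N)^3)$ worst-case cost, \textit{ASIACRYPT}, 2011.

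\bibitem{smart2014} N.~P.~Smart and F.~Vercauteren, Fully homomorphic SIMD operations, \textit{Des. Codes Cryptogr.} 71 (2014).

\bibitem{uhlig1974} D.~Uhlig, On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements, \textit{Math. Notes} 15 (1974).

\bibitem{upfal1987} E.~Upfal and A.~Wigderson, How to share memory in a distributed system, \textit{J. ACM} 34 (1987).

\bibitem{vardi2022} G.~Vardi, G.~Yehudai and O.~Shamir, On the optimal memorization power of ReLU neural networks, \textit{ICLR}, 2022.

\bibitem{yang2026} X.~Yang and Y.~Yang, Memorization capacity of deep ReLU neural networks characterized by width and depth, arXiv:2603.09589, 2026.

\bibitem{yarotsky2017} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, \textit{Neural Netw.} 94 (2017).

\bibitem{yarotsky2018} D.~Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \textit{COLT}, 2018.

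\bibitem{yun2019} C.~Yun, S.~Sra and A.~Jadbabaie, Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity, \textit{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
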